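\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\polylog}{polylog}

\title{Asymptotically exact streaming with several passes\\
and fractional iterates of the logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A streaming algorithm is asymptotically exact if its error tends to zero on an infinite stream while its memory stays polylogarithmic. Heinrich, Munteanu and Sohler ruled out such one-pass algorithms for distinct elements, the second frequency moment with deletions, planar $1$-center, and regression under entrywise updates. We determine how far these lower bounds extend to a fixed number $p\ge2$ of passes, modelled as one-way heads that move concurrently and adaptively. Items have logarithmic bit length, regression has a fixed number of columns, and the failure probability must tend to zero.

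For all four problems the answer is governed by $\Lambda_p(n)=\ln^{[p/(p-1)]}n$, the logarithm iterated $p/(p-1)$ times. With polylogarithmic memory, error $\Lambda_p(n)^{-c}$ after $n$ items is attainable for every constant $c$, and error $\Lambda_p(n)^{-\omega(1)}$ is not. Thus two passes restore asymptotic exactness, every further pass improves the rate superpolynomially, and no constant number of passes reaches error $1/\log n$. For $1$-center, the lower bound also holds with random access if each item is read at most $p$ times. For the second moment with deletions, almost sure convergence is impossible with polylogarithmic memory and any constant number of passes.
\end{abstract}

\section{Introduction}

Many streaming problems have $(1\pm\eps)$-approximations that use $\eps^{-O(1)}\polylog n$ bits on $n$ items. The accuracy is normally chosen before the first item arrives. On a stream that never ends, the memory budget keeps growing, and one would like the accuracy to improve with it. Heinrich, Munteanu and Sohler \cite{HMS} call an algorithm \emph{asymptotically exact} if its error tends to zero while its memory remains $\polylog n$. They obtained error $1/\log n$ for the second frequency moment of an insertion-only stream. They also gave algorithms for clustering and regression under assumptions on the input. For several other problems they proved that vanishing error requires linear memory.

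These lower bounds have a common cause. Early items are summarized while the memory is small, and they are never seen again. We ask what remains of this obstacle when old items stay available, for instance in an append-only log, but can be read only a few times. Unlimited rereading removes it, because the algorithm can start over whenever $n$ doubles. With a bounded number of passes, the algorithm must decide when to spend them. An early pass produces a coarse summary, and a late pass leaves an old summary in use for a long time.

We resolve this trade-off for four of the problems shown to be hard in \cite{HMS}, up to polylogarithmic factors in the memory.

\paragraph*{Our model}
The input is an infinite sequence of items that is fixed in advance. The $t$-th item consists of $O(1)$ integers of absolute value at most $(t+1)^3$. Any larger constant exponent gives the same results. Since the first pass never ends, the passes have to run concurrently.

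\begin{definition}
A \emph{$p$-pass algorithm} has $p$ heads that start at the beginning of the stream and only move forward. Each head reads each item at most once. In round $n$ the leading head reads item $n$. The algorithm may then advance the other heads adaptively, but not beyond position $n$. Finally it gives an answer for the first $n$ items. It has \emph{memory $s$} if throughout round $n$ its state, including the head positions, is encoded in $s(n)$ bits.
\end{definition}

As in \cite{HMS}, running time is not restricted. An answer is \emph{$\eps$-accurate} if it is an estimate within a factor $1\pm\eps$ of the true value, or a solution of cost at most $1+\eps$ times the optimum.

\begin{definition}
Given a function $\eps(n)$, round $n$ \emph{fails} if its answer is not $\eps(n)$-accurate. An algorithm has rate $\eps$ \emph{in probability} if, on every stream, the probability that round $n$ fails tends to zero. It has rate $\eps$ \emph{almost surely} if, on every stream, with probability one only finitely many rounds fail.

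It \emph{misses} the rate $\eps$ if there is a stream on which, with probability one, infinitely many rounds fail, and on which the probability that round $n$ fails does not tend to zero.
\end{definition}

Our lower bounds allow free access to an infinite random string. They do not address algorithms that may fail with a fixed probability, such as $1/3$, in every round.

\paragraph*{Our results}
Each of the following problems comes with an exponent $\kappa$. For an accuracy $\eps$ chosen in advance, one pass and $\eps^{-\kappa}\polylog n$ bits suffice.

\begin{problem}[\emph{distinct elements}, $\kappa=2$]\label{p:f0}
Estimate the number $F_0$ of distinct integers in the stream.
\end{problem}

\begin{problem}[\emph{$F_2$ with deletions}, $\kappa=2$]\label{p:f2}
Each item inserts an integer or deletes a copy that is present. Estimate the sum $F_2$ of the squared multiplicities.
\end{problem}

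Algorithms for these problems appear in \cite{AMS,KNW}. On finite streams the dependence $\eps^{-2}$ is necessary for one pass \cite{Woodruff} and for a constant number of consecutive passes \cite{CR}. This dependence is compatible with error $1/\log n$ in polylogarithmic memory. The obstruction that we find is much stronger.

\begin{problem}[\emph{planar $1$-center}, $\kappa=1/2$]\label{p:center}
The items are points of $\mathbb Z^2$. Find a center in $\mathbb R^2$ that minimizes the largest distance to an input point.
\end{problem}

For fixed accuracy it is enough to keep extreme points in a net of directions \cite{AMSuri}. The one-pass lower bound of \cite{HMS} places points on a circle and queries one of them from the opposite side. We extend this construction so that it supports many successive queries.

\begin{problem}[\emph{least squares regression}, $\kappa=1$]\label{p:reg}
Each item adds an integer to an entry of a matrix $A$ or a vector $b$, both initially zero. The number $d$ of columns of $A$ is fixed. Find $z\in\mathbb R^d$ that minimizes $\norm{Az-b}$.
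\end{problem}

Linear sketches solve this problem for fixed accuracy \cite{Sarlos,CW}. In \cite{HMS} it is shown to have no asymptotically exact one-pass algorithm without further assumptions.

Our main theorem uses a memory bound $s$ and a lag function $g$. Throughout, both are integer-valued, nondecreasing and unbounded, with
\[
s(n)\ge1,\qquad s(2n)=O(s(n)),\qquad 0\le g(n)\le n/2 .
\]
We write $g^{\circ r}$ for the $r$-fold composition of $g$. The theorem says when an algorithm can match, in round $n$, the accuracy that its memory afforded in round $g(n)$.

\begin{theorem}\label{th:main}
Fix $p\ge1$ and one of Problems \ref{p:f0}--\ref{p:reg}, and let $\eps^*(n)=s(g(n))^{-1/\kappa}$.
\begin{enumerate}
\item[(a)] Suppose that $p\ge2$, that $g^{\circ(p-1)}(n)/s(n)$ is bounded, and that $s$ and $g$ are computable in space $\polylog n$. Then some $p$-pass algorithm with memory $s(n)\polylog n$ has rate $\eps^*$ in probability. For distinct elements the rate holds almost surely, and for $1$-center the algorithm is deterministic.
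\item[(b)] Suppose that $g^{\circ(p-1)}(n)/s(n)$ is unbounded. Then every $p$-pass algorithm with memory $s$ misses every rate $\eps=o(\eps^*)$.
\end{enumerate}
\end{theorem}

For polylogarithmic memory, the critical $g$ is a functional root of the logarithm. To fix one, take the generalized logarithm of Clenshaw and Olver \cite{CO}, given by $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\psi(\ln x)$ for $x>1$. For real $t\ge0$ and large $x$ put
\[
\ln^{[t]}x=\psi^{-1}(\psi(x)-t).
\]
Then $\ln^{[1]}=\ln$ and $\ln^{[t]}\circ\ln^{[u]}=\ln^{[t+u]}$.

\begin{corollary}\label{cor:log}
Fix $p\ge2$ and one of Problems \ref{p:f0}--\ref{p:reg}, and let $\Lambda_p(n)=\ln^{[p/(p-1)]}n$. For every $c\ge1$, some $p$-pass algorithm with polylogarithmic memory has rate $\Lambda_p^{-c}$ in probability. Every $p$-pass algorithm with memory $O(\ln^c n)$ misses every rate $o(\Lambda_p^{-c/\kappa})$.
\end{corollary}

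Two passes give $\Lambda_2=\ln\ln n$, and three passes give the logarithm iterated one and a half times. For every $p$ we have $\Lambda_p=\Lambda_{p+1}^{o(1)}$ and $\Lambda_p=(\ln n)^{o(1)}$.

The exponent has an informal explanation. An algorithm should not read item $m$ for the last time before it can afford to store the first $m$ items. This takes exponentially long. The $p-1$ rereadings divide the wait into $p-1$ steps, each a functional root of the exponential. So in round $n$, some unstored items were last read around round $\ln^{[1/(p-1)]}n$, when the memory was polynomial in $\Lambda_p(n)$. The lower bound shows that adapting the schedule to the data does not help.

\begin{corollary}\label{cor:poly}
Fix $p\ge1$, one of Problems \ref{p:f0}--\ref{p:reg}, and $0<\beta<1/\kappa$. The infimum of all $\alpha$ such that a $p$-pass algorithm with memory $O(n^\alpha)$ has rate $n^{-\beta}$ in probability is $(\kappa\beta)^{1-1/p}$.
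\end{corollary}

This interpolates between linear memory for one pass and the classical $\eps^{-\kappa}$ as $p\to\infty$. We prove three further lower bounds.
\begin{itemize}
\item For $F_2$ with deletions, no algorithm with a constant number of passes and polylogarithmic memory converges almost surely (Theorem \ref{th:as}).
\item For $1$-center, Theorem \ref{th:main}(b) also holds with random access to old items, provided that each is read at most $p$ times (Theorem \ref{th:random}).
\item For regression, \cite{HMS} proves one-pass convergence, without a rate, when each entry is updated at most once and the smallest singular value of $A$ diverges. We show that no rate is possible with polylogarithmic memory, even if $d=1$ and the squared singular value is always at least $n/2$ (Corollary \ref{cor:norate}).
\end{itemize}

Machines with several one-way heads have been studied on finite inputs by Yao and Rivest \cite{YR}, Grohe et al.\ \cite{FCM} and Schweikardt \cite{Schweikardt}. From this work we take the idea of arranging blocks in reverse order so that one of them escapes the heads. Our blocks have very different sizes and are queried at very different times. Eslami et al.\ \cite{Sublime} prove upper and lower bounds for frequency sketches that grow with an unbounded stream, in a single pass. Functional roots of the exponential have appeared in circuit lower bounds \cite{MVW}. We know of no earlier multi-pass bounds in the model of \cite{HMS}.

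Section \ref{sec:prelim} collects standard tools. Section \ref{sec:replay} contains the arguments shared by all four problems. Sections \ref{sec:freq}--\ref{sec:reg} prove Theorem \ref{th:main} problem by problem, each giving the algorithm before the lower bound. Corollaries \ref{cor:log} and \ref{cor:poly} are derived in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, and $\norm{\cdot}$ is the Euclidean norm. Implied constants may depend on $p$ and $d$. We use Hoeffding's inequality \cite{Hoeffding} in the following form. A sum of $k$ indicators, independent or sampled without replacement, deviates from its mean by $\lambda k$ or more in a given direction with probability at most $e^{-2\lambda^2k}$. In particular, for fixed $y\in\{\pm1\}^k$ and uniform $x\in\{\pm1\}^k$,
\begin{equation}\label{eq:cap}
\Pr[\ip xy\ge k/2]\le e^{-k/8}.
\end{equation}

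Our linear sketches are those of Alon, Matias and Szegedy.

\begin{lemma}[\cite{AMS,Sarlos}]\label{lem:ams}
Let $S$ have $r$ independent rows, each consisting of $4$-wise independent uniform signs divided by $\sqrt r$. For all vectors $u,v$,
\[
\mathbb E\,(\ip{Su}{Sv}-\ip uv)^2\le 2\norm u^2\norm v^2/r .
\]
\end{lemma}

The number of columns need not be known. For each row and each range of columns $[2^i,2^{i+1})$, we draw an independent seed of $O(i+1)$ bits when it is first needed. Indices up to $n^{O(1)}$ then cost $O(\log^2n)$ bits per row.

The next lemma is a form of the one-way Gap-Hamming bound \cite{Woodruff}. We include a proof because we need the success probability to vanish.

\begin{lemma}\label{lem:gap}
Alice and Bob hold independent uniform vectors $x,y\in\{\pm1\}^k$ and share random coins. Alice sends one of at most $2^{k/10}$ messages. If $k\to\infty$ and $\eta\to0$, then the probability that Bob estimates $\ip xy$ within $\eta\sqrt k$ tends to zero, uniformly over all protocols.
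\end{lemma}

\begin{proof}
Fix the coins and a constant $\rho\in(0,1)$, and let $L=\lceil2/\rho\rceil$. A message determines Bob's estimate $f(y)$. Let $Y_x=\{y:|f(y)-\ip xy|\le\eta\sqrt k\}$. Call $x$ \emph{good} for this message if $Y_x$ has measure at least $\rho$.

Suppose that $x$ and $x'$ differ on a set $D$ of at least $k/4$ coordinates. Every $y\in Y_x\cap Y_{x'}$ satisfies $|\sum_{j\in D}x_jy_j|\le\eta\sqrt k$. This sum has at most $\eta\sqrt k+1$ possible values in that range, and each has probability at most $|D|^{-1/2}$. Hence $Y_x\cap Y_{x'}$ has measure at most $2\eta+2/\sqrt k=o(1)$.

If $L$ good vectors had pairwise Hamming distance at least $k/4$, the union of their sets would have measure at least $L\rho-o(L^2)>1$. So the good vectors are covered by fewer than $L$ balls of radius $k/4$. By \eqref{eq:cap} and a union bound over the messages, the success probability is at most $\rho+2^{k/10}Le^{-k/8}=\rho+o(1)$. Since $\rho$ was arbitrary, the claim follows.
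\end{proof}

\section{Replaying the stream}\label{sec:replay}

Our algorithms repeatedly build a more accurate summary while an older one answers the queries, as in global rebuilding \cite{Overmars}. No head can return to the beginning. Instead, each head supplies the new summary with the stretch of input that separates it from the head in front.

\begin{lemma}\label{lem:replay}
Consider a problem whose accurate answers do not depend on the order of the items. Suppose that for all $\eps,\delta\in(0,1)$ it has a one-pass algorithm $\mathcal A(\eps,\delta)$ with the following properties.
\begin{itemize}
\item It accepts the items in any order and is not told their number.
\item It uses $\eps^{-\kappa}(\delta^{-1}\log(n/\eps))^{O(1)}$ bits while it has received at most $n$ items of $O(\log n)$ bits each.
\item Each of its answers is $\eps$-accurate with probability at least $1-\delta$.
\end{itemize}
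Then, under the assumptions of Theorem \ref{th:main}(a), some $p$-pass algorithm with memory $s(n)\polylog n$ has rate $\eps^*$ in probability. If all answers of $\mathcal A(\eps,\delta)$ are simultaneously accurate with probability at least $1-\delta$, the rate holds almost surely. The construction adds no randomness.
\end{lemma}

\begin{proof}
Number the heads $0,\dots,p-1$. In round $n$, move head $r$ to position $g^{\circ r}(n)$. Store every item read by head $p-1$ in an archive. Since $g^{\circ(p-1)}(n)=O(s(n))$, the archive takes $O(s(n)\log n)$ bits.

For $j\ge0$, let $t_j$ be the first round with $s(t_j)\ge2^j$. At the end of that round, start an instance $\mathcal A_j$ of $\mathcal A(2^{-(j+1)/\kappa},(j+2)^{-2})$. It receives
\begin{enumerate}
\item the positions up to $g^{\circ(p-1)}(t_j)$ at once, from the archive;
\item for $1\le r\le p-1$, the positions in $(g^{\circ r}(t_j),g^{\circ(r-1)}(t_j)]$ as head $r$ reads them;
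\item the positions after $t_j$ as head $0$ reads them.
\end{enumerate}
These ranges partition the stream. If $g(n)\ge t_j$, then $g^{\circ r}(n)\ge g^{\circ(r-1)}(t_j)$ for all $r\ge1$. In that case $\mathcal A_j$ has received exactly the first $n$ items by the end of round $n$, in an order that does not depend on its coins.

In round $n$ we report the answer of $\mathcal A_j$ for $j=\lfloor\log_2s(g(n))\rfloor$. For large $n$ we have $t_j\le g(n)$, and the accuracy of $\mathcal A_j$ is $2^{-(j+1)/\kappa}\le\eps^*(n)$. The failure probability is at most $(j+2)^{-2}$, which tends to zero. Under the simultaneous guarantee, the Borel--Cantelli lemma shows that almost surely only finitely many instances ever err. Each instance is used in finitely many rounds.

The instances present in round $n$ have $2^j\le s(n)\le n^{O(1)}$, where the last bound follows from $s(2n)=O(s(n))$. Instance $j$ uses $2^j\polylog n$ bits, so together they use $s(n)\polylog n$ bits.
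\end{proof}

\subsection{Lower bounds on replaying}\label{sec:lower}

Fix an algorithm with memory $s$ and a rate $\eps$ as in Theorem \ref{th:main}(b). We build the hard stream from finite segments.

\begin{lemma}\label{lem:concat}
Let $\gamma>0$. Suppose that for every $\rho>0$, the prefix built so far can be extended by a random finite segment with the following property. There are fixed nonempty sets $Q_1,\dots,Q_p$ of new rounds such that, with probability at least $1-\rho$, at least a $\gamma$ fraction of the rounds of some $Q_i$ fail. Then the algorithm misses the rate $\eps$.
\end{lemma}

\begin{proof}
Use $\rho=2^{-r}$ for the $r$-th segment. By averaging, fix a realization for which the guarantee holds over the coins of the algorithm alone. Later segments do not affect earlier answers. By the Borel--Cantelli lemma, almost surely all but finitely many segments contain a failure. Moreover, in each segment the expected failing fractions of $Q_1,\dots,Q_p$ sum to at least $\gamma/2$. So each segment has a round that fails with probability at least $\gamma/(2p)$.
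\end{proof}

A segment follows a \emph{schedule} $N_0<N_1<\dots<N_p$. Its \emph{phase} $i$ consists of the rounds in $(N_{i-1},N_i]$. Before the first phase we write $p$ random strings into the stream. The $i$-th string is too long for the memory available at the start of phase $i$, and phase $i$ asks about it. The hypothesis of Theorem \ref{th:main}(b) ensures that all these strings fit before position $N_0$.

\begin{lemma}\label{lem:schedule}
For every integer $C\ge1$ there is a sequence of schedules such that, with $k_i=C\,s(N_{i-1})$ and for all $i\in[p]$,
\[
N_{i-1}\le N_i/2,\qquad k_1\to\infty,\qquad k_p=o(N_0),\qquad
\sup_{t\ge N_i/2}\eps(t)=o(k_i^{-1/\kappa}).
\]
\end{lemma}

\begin{proof}
Let $n$ run through a sequence along which $g^{\circ(p-1)}(n)/s(n)\to\infty$. Put $T_i=g^{\circ(p-1-i)}(n)$ for $0\le i<p$, and choose $T_p$ with $g(T_p)\ge n$. Let $N_i=2T_i$.

We have $T_{i-1}\le g(T_i)\le T_i/2$ and $T_0\to\infty$, which gives the first two claims. Next, $k_p=Cs(2n)=O(s(n))=o(T_0)$. Finally, $t\ge T_i$ implies $s(g(t))\ge s(T_{i-1})=\Omega(k_i)$. So the last claim follows from $\eps=o(\eps^*)$.
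\end{proof}

In the lower bounds, asymptotic notation refers to this sequence, with the earlier prefix held fixed. Note that $k_1\le\dots\le k_p$.

\begin{lemma}\label{lem:skip}
Let $I_p,I_{p-1},\dots,I_1$ be disjoint intervals of $[N_0]$, listed from left to right. In every execution of a $p$-pass algorithm there is an $i$ such that no position of $I_i$ is read during phase $i$.
\end{lemma}

\begin{proof}
The leading head has passed all the intervals before phase $1$. A head that reads from $I_i$ in phase $i$ has passed $I_l$ for every $l>i$, so it cannot read from $I_l$ in phase $l$. Thus each of the other $p-1$ heads serves at most one of the $p$ indices.
\end{proof}

A \emph{test} is a segment that follows a schedule from Lemma \ref{lem:schedule} with $C=10$. It is determined by independent uniform vectors $x_i,y_i\in\{\pm1\}^{k_i}$, $i\in[p]$, as follows.
\begin{itemize}
\item \emph{Block $i$} depends only on $x_i$ and occupies a fixed interval $I_i$ of length $O(k_p)$. The intervals $I_p,\dots,I_1$ are adjacent in this order and end at $N_0$.
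\item \emph{Query $i$} depends only on $y_i$, has a fixed length $O(k_p)$, and ends at $N_i$.
\item All other new positions hold deterministic \emph{padding}.
\end{itemize}
Since $k_p=o(N_0)$, the blocks lie after position $N_0/2$, and query $i$ lies after position $N_i/2$.

\begin{lemma}\label{lem:test}
Suppose that every prefix built so far admits tests with the following property. For each $i$, an $\eps(N_i)$-accurate answer in round $N_i$, together with all the vectors except $x_i$, determines $\ip{x_i}{y_i}$ up to $o(\sqrt{k_i})$. Then the algorithm misses the rate $\eps$.
\end{lemma}

\begin{proof}
Let $E_i$ be the event that $I_i$ is not read in phase $i$ and that round $N_i$ does not fail. Consider the following protocol, in which Alice holds $x_i$ and Bob holds $y_i$. All other vectors and the coins of the algorithm are public.

Alice simulates the first $N_{i-1}$ rounds, which do not involve $y_i$, and sends the state. This takes $s(N_{i-1})=k_i/10$ bits. Bob knows every position outside $I_i$. He simulates phase $i$ and gives up if $I_i$ is read. On $E_i$ he obtains $\ip{x_i}{y_i}$ up to $o(\sqrt{k_i})$. Hence $\Pr[E_i]=o(1)$ by Lemma \ref{lem:gap}.

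If none of the rounds $N_1,\dots,N_p$ fails, then some $E_i$ occurs by Lemma \ref{lem:skip}. This has probability $o(1)$. So Lemma \ref{lem:concat} applies with $Q_i=\{N_i\}$ and $\gamma=1$.
\end{proof}

\section{Estimating the frequency moments}\label{sec:freq}

For $F_2$ with deletions, maintain $Sv$, where $v$ is the frequency vector and $S$ has $\lceil2/(\eps^2\delta)\rceil$ rows, and report $\norm{Sv}^2$. By Lemma \ref{lem:ams} and Chebyshev's inequality, this satisfies the assumptions of Lemma \ref{lem:replay}. The sketch is linear, so it does not matter if reordering puts a deletion before its insertion.

For distinct elements we need an algorithm that stays correct forever. We sample last occurrences, as in \cite{CVM}, and treat each dyadic range of positions separately.

\begin{lemma}\label{lem:track}
There is a one-pass algorithm that stores $O(\eps^{-2}\log^7(2t)\log(2/\delta))$ items after reading $t$ items and, with probability at least $1-\delta$, gives an $\eps$-accurate estimate of $F_0$ at all times.
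\end{lemma}

\begin{proof}
A position is \emph{alive} if it holds the last occurrence of its item so far. Thus $F_0$ is the number of alive positions. For $i\ge1$, let range $i$ be the positions in $[2^{i-1},2^i)$. Put $\gamma_i=\eps/(8i^2)$ and $B_i=\lceil C'\gamma_i^{-2}(i+\ln(1/\delta))\rceil$ for a large constant $C'$.

For each $\ell\in\{0,\dots,i\}$, mark the positions of range $i$ independently with probability $2^{-\ell}$. Keep a list of the items at marked alive positions. The lists are maintained by deleting each arriving item from all of them and then adding it wherever its position is marked. Abandon a list permanently when its size exceeds $B_i$. The estimate for range $i$ is $2^\ell$ times the size of the surviving list with the smallest $\ell$. We report the sum over all ranges. Summing $(i+1)B_i$ over $i\le\log_2(2t)$ gives the memory bound.

Each position becomes alive once and dies at most once. So over the whole infinite stream, at most $2^i+1$ different sets occur as the alive set of range $i$. For such a set and a given $\ell$, let $X$ be the number of marked positions and $\mu=\mathbb EX$. By the Chernoff bound,
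\[
|X-\mu|\le\gamma_i\max(\mu,B_i)
\]
except with probability $2e^{-\gamma_i^2B_i/3}$. For large $C'$, all these inequalities hold together with probability at least $1-\delta$. Assume that they do.

A list then survives as long as its mean has never exceeded $B_i/2$. In particular, the list with $\ell=i$ always survives. If the chosen $\ell$ is zero, the estimate for range $i$ is exact. Otherwise list $\ell-1$ was abandoned, so at some time range $i$ had more than $2^{\ell-2}B_i$ alive positions. Since $F_0$ never decreases, $2^\ell B_i\le4F_0$. Also $2^\ell\mu\le F_0$. The error for range $i$ is therefore at most $4\gamma_iF_0$, and $\sum_i4\gamma_i<\eps$.
\end{proof}

Together with Lemma \ref{lem:replay}, this proves Theorem \ref{th:main}(a) for Problems \ref{p:f0} and \ref{p:f2}.

\subsection{Lower bounds on estimating the frequency moments}

The tuples below stand for distinct positive integers that do not occur in the prefix. Only $O(k_p)=o(N_0)$ of them are needed, so the bound on the size of items is respected.

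\begin{proof}[Proof of Theorem \ref{th:main}(b) for distinct elements]
Let $w_i=\lceil k_p/k_i\rceil$, so that $k_p\le w_ik_i\le2k_p$. Block $i$ lists the items $(i,j,x_{ij},r)$ for $j\in[k_i]$ and $r\in[w_i]$. Query $i$ lists the items $(i,j,y_{ij},r)$. The padding repeats the item $0$.

Block $i$ and query $i$ together contribute $w_i(3k_i-\ip{x_i}{y_i})/2$ to $F_0$. No other contribution depends on $x_i$. In round $N_i$ we have $F_0=O(k_p)=O(w_ik_i)$ and $\eps(N_i)=o(k_i^{-1/2})$. An accurate answer thus has additive error $o(w_i\sqrt{k_i})$, and Lemma \ref{lem:test} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b) for $F_2$ with deletions]
Let $w_i=\lceil\sqrt{k_p/k_i}\rceil$, so that
\begin{equation}\label{eq:w}
k_p\le w_i^2k_i\le4k_p\qquad\text{and}\qquad w_ik_i\le2k_p .
\end{equation}
Block $i$ inserts $w_i$ copies of $(i,j,x_{ij})$ for each $j\in[k_i]$. Query $i$ inserts $w_i$ copies of each $(i,j,y_{ij})$. The padding alternately inserts and deletes the item $0$.

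Block $i$ and query $i$ together contribute $w_i^2(3k_i+\ip{x_i}{y_i})$ to $F_2$, and nothing else depends on $x_i$. Since $F_2=O(w_i^2k_i)$, an accurate answer in round $N_i$ has additive error $o(w_i^2\sqrt{k_i})$. Again Lemma \ref{lem:test} applies.
\end{proof}

With deletions, a query can be withdrawn, so a single phase can ask every possible query. This separates the two modes of convergence.

\begin{theorem}\label{th:as}
Fix $p\ge1$. For every $p$-pass algorithm with polylogarithmic memory for $F_2$ with deletions, there is a stream on which, with probability one, infinitely many answers are not $\frac1{20p}$-accurate.
\end{theorem}

\begin{proof}
Let $s$ be a nondecreasing, unbounded, polylogarithmic bound on the memory. We use a different schedule. Let $N_0\to\infty$, and put $k_i=10s(N_{i-1})$ and $N_i=2^{k_i+1}N_{i-1}$. By induction on $i$, both $k_i$ and $\log N_i$ are polylogarithmic in $N_0$. In particular, $k_p=o(N_0)$.

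Use the blocks and padding of the previous proof. In phase $i$, run through all $y\in\{\pm1\}^{k_i}$, inserting the query for $y$ and then deleting it. This takes at most $4k_p2^{k_i}\le N_i-N_{i-1}$ rounds.

When the query for $y$ has been fully inserted, $F_2$ equals $w_i^2\ip{x_i}{y}$ plus a known quantity. By \eqref{eq:w}, $F_2\le5p\,w_i^2k_i$ for large $N_0$. Suppose that all answers of phase $i$ are $\frac1{20p}$-accurate. Then they determine every $\ip{x_i}{y}$ within $k_i/4$. The vector $\hat y$ with the largest estimate therefore satisfies $\ip{x_i}{\hat y}\ge k_i/2$.

Fix the coins and all $x_l$ with $l\ne i$. If $I_i$ is not read in phase $i$, then $\hat y$ is determined by the state after round $N_{i-1}$. So it belongs to a fixed set of at most $2^{k_i/10}$ vectors. By \eqref{eq:cap}, the probability that $I_i$ is not read in phase $i$ and all answers of that phase are accurate is at most $2^{k_i/10}e^{-k_i/8}=o(1)$.

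By Lemma \ref{lem:skip}, the segment contains an inaccurate answer with probability $1-o(1)$. Concatenating segments and applying the Borel--Cantelli lemma, as in Lemma \ref{lem:concat}, completes the proof.
\end{proof}

\section{Clustering}\label{sec:cluster}

For $1$-center we use directional extreme points \cite{AMSuri}. Let $L=\lceil\eps^{-1/2}\rceil$. For each of the $8L$ integer vectors on the boundary of $[-L,L]^2$, keep an input point that is extreme in this direction. Report the optimal center of the kept points.

Let $z$ be any center and let $v$ be an input point farthest from $z$. One of the directions makes an angle of at most $1/L$ with $v-z$. The point kept for it has distance at least $\norm{v-z}\cos(1/L)\ge\norm{v-z}/(1+\eps)$ from $z$. So the kept points preserve the cost of every center within a factor $1+\eps$, and the answer is always $\eps$-accurate. Lemma \ref{lem:replay} gives Theorem \ref{th:main}(a) for Problem \ref{p:center}.

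\subsection{Lower bounds on clustering}

Here we can drop the requirement that the heads move forward. A \emph{read-$p$ algorithm} reads item $n$ in round $n$ and may then inspect arbitrary earlier positions adaptively. No execution may read any position more than $p$ times in total. Any record of past reads counts towards the memory. Every $p$-pass algorithm is a read-$p$ algorithm.

\begin{theorem}\label{th:random}
For planar $1$-center, Theorem \ref{th:main}(b) holds for all read-$p$ algorithms.
\end{theorem}

\begin{proof}
We shuffle the $p$ strings together, so that recovering any one of them requires reading almost all of their positions. Take a schedule from Lemma \ref{lem:schedule} with $C=16p^2$. For $i\in[p]$ and $j\in[k_i]$, let $x_{ij}\in\{0,1\}$ be independent uniform bits, and put
\[
\theta_{ij}=\frac{2i+j/k_i}{9p}\in(0,1/3],\qquad u_{ij}=(\cos\theta_{ij},\sin\theta_{ij}).
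\]

\emph{The segment.}
The \emph{data point} with label $(i,j)$ is $x_{ij}u_{ij}$. The $M=\sum_ik_i$ data points occupy the positions $(N_0-M,N_0]$ in uniformly random order. The last $k_i$ positions of phase $i$ hold the \emph{query points} $q_{ij}=-(3+\theta_{ij})u_{ij}$ in increasing order of $j$. Let $Q_i$ be the set of these rounds. The padding repeats the origin.

To obtain integer coordinates, we multiply the new points by $k_p^3$ and round. This respects the bound on the size of items, because $k_p=o(N_0)$. We argue in the units used before scaling. In these units, rounding changes every cost by at most $k_p^{-3}$, and the fixed prefix eventually lies within distance $1/2$ of the origin.

\emph{An accurate answer reveals a bit.}
Consider the round in which $q=q_{ij}$ arrives. Write $u=u_{ij}$ and $R=3+\theta_{ij}$. Put $\Delta=1/(9pk_i)$, $\tau=\Delta^2/10$ and $\lambda=1-\tau$. Then $2\le R-\lambda\le3$. Every other angle differs from $\theta_{ij}$ by some $\varphi\in[\Delta,1/3]$, and $\varphi^2/3\le1-\cos\varphi\le\varphi^2/2$.

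A point $v$ lies in the disk $D$ with diameter $[q,\lambda u]$ exactly when
\[
\Phi(v)=\norm v^2+(R-\lambda)\ip vu-R\lambda\le0 .
\]
This holds whenever $\norm v\le1/2$. For a nonzero data point $v\ne u$,
\[
\Phi(v)=(1+R)\tau-(R-\lambda)(1-\cos\varphi)\le5\tau-2\Delta^2/3<0 .
\]
An earlier query point $v$ has norm $R'=R-\varphi$, and
\[
\Phi(v)=(R'-R)(R'+\lambda)+(R-\lambda)R'(1-\cos\varphi)\le-3\varphi+6\varphi^2<0 .
\]
So $D$ contains all points seen so far, except possibly $u$.

Let $z$ be an accurate center. Both the allowed error and the rounding error are $o(k_i^{-2})=o(\tau)$. If $x_{ij}=0$, the optimal radius is at most $(R+1-\tau)/2$, and hence
\[
\norm{z-q}\le(R+1)/2-\tau/2+o(\tau).
\]
If $x_{ij}=1$, the disk with diameter $[q,u]$ contains $D$ and is optimal. Then
\[
\norm{z-q}\ge R+1-\norm{z-u}\ge(R+1)/2-o(\tau).
\]
We decode the bit as $1$ exactly when $\norm{z-q}>(R+1)/2-\tau/4$. A wrongly decoded bit implies that its round fails.

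\emph{Some phase decodes many bits wrongly.}
Each data position is read on arrival, so at most $(p-1)M$ further reads of data positions are possible. Hence in some phase at most $m=\lfloor(1-1/p)M\rfloor$ of them are read.

Fix the coins, a phase $i$, and a state $\sigma$. Run phase $i$ from $\sigma$ on the random segment, whether or not $\sigma$ is the true state. If the run does not finish, or tries to read more than $m$ distinct data positions, stop it and decode all bits as zero. Then read further data positions until exactly $m$ have been read. Let each read reveal both the label and the bit.

Given the history, each new position reveals a uniformly random label among those not yet seen. The unread labels thus form a uniformly random set of size $M-m\ge M/p$. Their bits are uniform and independent of the run. By Hoeffding's inequality, at least $k_i/(2p)$ labels of the form $(i,j)$ are unread, except with probability $e^{-k_i/(2p^2)}$. In that case at least a quarter of their bits are decoded wrongly, except with probability $e^{-k_i/(16p)}$.

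Now take a union bound over the $2^{s(N_{i-1})}$ states. The probability that the true execution reads at most $m$ data positions in phase $i$ and decodes fewer than $k_i/(8p)$ bits wrongly is at most
\[
2^{s(N_{i-1})}\cdot2e^{-k_i/(16p^2)}=2(2/e)^{s(N_{i-1})}=o(1).
\]
Summing over $i$, we see that Lemma \ref{lem:concat} applies with $\gamma=1/(8p)$. Neither that lemma nor Lemma \ref{lem:schedule} uses the way in which the heads move.
\end{proof}

\section{Regression}\label{sec:reg}

We use the sketching algorithm of \cite{Sarlos,CW} and recall its analysis. Maintain $SA$ and $Sb$, where $S$ has $\lceil16d^2/(\eps\delta)\rceil$ rows, and report a minimizer $z$ of $\norm{SAz-Sb}$. Let $z^*$ be optimal for the original problem and let $v=b-Az^*$. Let the columns of $U$ be an orthonormal basis of the column space of $A$, so that $U^Tv=0$. By Lemma \ref{lem:ams} and Markov's inequality, with probability at least $1-\delta$,
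\[
\norm{U^TS^TSU-I}_F\le1/2\qquad\text{and}\qquad\norm{U^TS^TSv}^2\le\eps\norm v^2/4 ,
\]
where $\norm{\cdot}_F$ is the Frobenius norm. Write $A(z-z^*)=U\xi$. The normal equations give $U^TS^TSU\xi=U^TS^TSv$, so $\norm\xi^2\le\eps\norm v^2$. Therefore
\[
\norm{Az-b}^2=\norm v^2+\norm\xi^2\le(1+\eps)\norm v^2 .
\]
Lemma \ref{lem:replay} gives Theorem \ref{th:main}(a) for Problem \ref{p:reg}.

\subsection{Lower bounds on regression}

It suffices to treat a single column $a$, since further columns can be left zero.

\begin{theorem}\label{th:reg}
For regression with $d=1$, Theorem \ref{th:main}(b) holds even on streams in which each entry is updated at most once and $\norm a^2\ge n/2$ in every round $n$.
\end{theorem}

\begin{proof}
We construct a test with the weights $w_i$ of \eqref{eq:w}. Padding at position $t$ sets $a_t=1$. If the $j$-th position of block $i$ is $t$, then that item sets $b_t=w_ix_{ij}$. The $j$-th item of query $i$ later sets $a_t=N_iy_{ij}$ in the same row.

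No entry is updated twice. Query $i$ comes after position $N_i/2$, so its items have the permitted size. The segment makes only $o(N_0)$ updates to $b$, and they come after $(1-o(1))N_0$ padding items. Every other update increases $\norm a^2$ by at least one. Hence the property $\norm a^2\ge n/2$ is preserved.

In round $N_i$ we have $\norm b^2=O(w_i^2k_i)$ and $\norm a^2=O(N_i^2k_i)$. The value of $\norm a^2$ does not depend on the random vectors. The optimal solution is $z^*=\ip ab/\norm a^2$, and
\[
\norm{az-b}^2=\norm{az^*-b}^2+\norm a^2(z-z^*)^2 .
\]
Since $\norm{az^*-b}\le\norm b$ and $\eps(N_i)=o(1/k_i)$, an accurate answer $z$ satisfies
\[
\bigl|z\norm a^2-\ip ab\bigr|\le\sqrt{3\eps(N_i)}\,\norm a\,\norm b=o(N_iw_i\sqrt{k_i}).
\]
Finally, $\ip ab$ equals $N_iw_i\ip{x_i}{y_i}$ plus terms that do not depend on $x_i$. So Lemma \ref{lem:test} applies.
\end{proof}

This completes the proof of Theorem \ref{th:main}. The case $p=1$ shows that the result of \cite{HMS} on unique updates cannot be given a rate.

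\begin{corollary}\label{cor:norate}
For every function $\eps(n)\to0$, every one-pass regression algorithm with polylogarithmic memory misses the rate $\eps$, even on the streams of Theorem \ref{th:reg}.
\end{corollary}

\begin{proof}
For $p=1$, the hypothesis of Theorem \ref{th:main}(b) says that $n/s(n)$ is unbounded. This holds regardless of $g$. Choose $g$ to grow so slowly that $\eps(n)\,s(g(n))\to0$.
\end{proof}

\section{Conclusion}

For the four problems studied here, the impossibility results of \cite{HMS} end at one pass. With $p\ge2$ passes they become bounds on the speed of convergence. The critical lag is a $(p-1)$-th functional root of the memory bound, and a fixed schedule of head movements attains it up to polylogarithmic factors in the memory.

Several questions remain. We have not proved multi-pass lower bounds for $k$-means or $k$-median. We do not know whether random access improves the rate for distinct elements, where a small sample of old items may already be useful. It is also open how the rates change if each round may fail with a fixed probability. The usual amplification by repetition does not settle this, because independent copies of an adaptive algorithm need their own heads.

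\section{Appendix}

\begin{lemma}\label{lem:iter}
For every fixed $t>0$, the function $h=\ln^{[t]}$ is increasing and unbounded, and $h(x)=x^{o(1)}$.
\end{lemma}

\begin{proof}
The function $\psi$ is an increasing bijection of $[0,\infty)$, which gives the first two claims. From $\psi'(x)=\psi'(\ln x)/x$ we obtain by induction that $\psi'(x)\le1/x$ for $x>1$. So for large $y$,
\[
t=\psi(y)-\psi(h(y))\le\ln\bigl(y/h(y)\bigr),
\]
that is, $h(y)\le e^{-t}y$. Since $h$ commutes with $\ln$, we get $\ln\ln h(x)=h(\ln\ln x)\le e^{-t}\ln\ln x$. Hence $\ln h(x)=o(\ln x)$.
\end{proof}

Applying the lemma to
\[
\Lambda_p=\ln^{[1/(p-1)]}(\ln n)=\ln^{[1/(p(p-1))]}(\Lambda_{p+1})
\]
gives the two comparisons stated after Corollary \ref{cor:log}. In the proofs below we specify $g$ for large $n$ and set it to zero for the remaining $n$.

\begin{proof}[Proof of Corollary \ref{cor:log}]
Let $h=\ln^{[1/(p-1)]}$. Then $h^{\circ(p-1)}=\ln$ and $\Lambda_p(n)=\ln h(n)$.

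For the upper bound, choose a nondecreasing integer-valued $g$ with $h-2\le g\le h$. Such a $g$ is computable in polylogarithmic space: approximate $h$ from below within $1$, round down, and take the running maximum. Let $s(n)=\lceil\log_2(n+2)\rceil^{c'}$ for an integer $c'>\kappa c$. For large $n$ we have $g^{\circ(p-1)}(n)\le\ln n\le s(n)$ and $s(g(n))^{-1/\kappa}\le\Lambda_p(n)^{-c}$. So Theorem \ref{th:main}(a) applies.

For the lower bound, we may take $s(n)=\Theta(\ln^cn)$. Let $g(n)=\lceil h(n)^{c+1}\rceil$, which is at most $n/2$ for large $n$ by Lemma \ref{lem:iter}. Since $g\ge h$,
\[
g^{\circ(p-1)}(n)\ge\bigl(h^{\circ(p-1)}(n)\bigr)^{c+1}=(\ln n)^{c+1}=\omega(s(n)).
\]
Moreover, $s(g(n))=\Theta(\Lambda_p(n)^c)$. So Theorem \ref{th:main}(b) applies.
\end{proof}

Functional roots are not unique. The proof uses only that $h$ is an increasing, subpolynomial $(p-1)$-th root of $\ln$ that can be approximated in small space. The corollary therefore holds with $\ln h(n)$ in place of $\Lambda_p(n)$ for every such root.

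\begin{proof}[Proof of Corollary \ref{cor:poly}]
Let $\alpha^*=(\kappa\beta)^{1-1/p}$. For $\alpha,\gamma\in(0,1)$, take $s(n)=\Theta(n^\alpha)$ and $g(n)=\lfloor n^\gamma/2\rfloor$. Then
\[
g^{\circ(p-1)}(n)=\Theta\bigl(n^{\gamma^{p-1}}\bigr)\qquad\text{and}\qquad\eps^*(n)=\Theta(n^{-\alpha\gamma/\kappa}).
\]
If $\alpha<\alpha^*$, there is a $\gamma$ with $\gamma^{p-1}>\alpha$ and $\alpha\gamma<\kappa\beta$. By Theorem \ref{th:main}(b), the rate $n^{-\beta}$ is missed.

If $p\ge2$ and $\alpha\in(\alpha^*,1)$ is rational, there is a rational $\gamma$ with $\gamma^{p-1}\le\alpha$ and $\alpha\gamma>\kappa\beta$. By Theorem \ref{th:main}(a), the rate $n^{-\beta}$ is attained with memory $n^\alpha\polylog n$. For $p=1$ we have $\alpha^*=1$, and it suffices to store the stream.
\end{proof}

\end{document}
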